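# An Exact Boundary Between Generalization and Memorization for Interacting Repons with a Wide Linear Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve a many-body version of the interacting repon model of Baek, Liu and Tegmark. A table of $n$ embeddings in $\mathbb R^d$ and a linear decoder with $p$ outputs are trained by unregularized gradient flow on the squared loss. The training set is a random fraction $\rho$ of a well-conditioned $\pm1$ relation of bounded rank. We take $p\propto d\to\infty$, $d^\gamma\le n\le d^{1-\gamma}$, and a large Gaussian initialization, for example entries of fixed variance. This model can represent every relation, yet it has a sharp phase transition at
$$\rho_c=\frac dp\Big(1+\frac{\eta_A\sigma_x^2}{\eta_x\sigma_a^2}\Big),$$
where $\eta_A,\eta_x$ are the decoder and encoder learning rates and $\sigma_a,\sigma_x$ are their initialization widths. Above $\rho_c$, training recovers the whole relation exactly. Below $\rho_c$, the training loss still converges to zero, but test accuracy is at chance and the test error is asymptotically $1-\rho/\rho_c$ times the initial output variance.

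## I. Introduction

A network that fits its training set may have learned the rule behind the data, or only the data. When inputs are represented by trainable embeddings, experiments show that the outcome depends on how fast the decoder learns relative to the embeddings [2]. A theory of this effect should say where the transition lies, how it moves with the amount of data, and what the test error is on each side.

Baek, Liu and Tegmark [1] proposed an explanation in their effective theory GenEFT. They treat embeddings as particles, called *repons*, and linearize the decoder near two repons of the same class. The loss can be removed by bringing the repons together, or by making the decoder blind to their difference. A conserved quantity decides which happens. They predict a task-independent phase boundary that depends on the learning rates only through their ratio. Their calculation concerns a single pair, or one repon and one cluster, and uses collision as a proxy for generalization. The amount of data is treated by a separate approximation. A related two-point theory appears in [3].

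Rigorous work on linear networks supplies part of the picture. The conservation law and its effect on convergence rates are well known [4, 5]. Kunin et al. [6] solve a single-neuron model with layer-specific learning rates, and find a delayed feature-learning stage that resembles the slow stage below. For over-parameterized symmetric matrix completion, Ma and Fattahi [7] reach an error proportional to a small initialization scale. Xiong, Ding and Du [8] use imbalance to prove exact convergence in matrix sensing, from small initialization and under a restricted isometry property that covers the full search rank. Large initialization is usually associated with lazy training [9, 10], and the recovery theorem of [11] in that regime uses weight decay. To our knowledge, earlier work neither (a) locates a sharp boundary in the plane of training fraction and learning-rate ratio, nor (b) proves exact completion from large initialization, without regularization, in a model that can represent every matrix.

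In this paper we do both, for the linear decoder and under assumptions (A1)–(A3) of Section II. The critical number of training examples is
$$m_c\sim nd\,\Big(1+\frac{\eta_A\sigma_x^2}{\eta_x\sigma_a^2}\Big). \tag{1}$$
Above it, the relation is learned exactly and repons of the same class collide. Below it, the model memorizes, with a test error that is linear in the number of examples. The amount of data and the learning rates, which [1] treats separately, are thus governed by one formula.

The mechanism has two stages. In the first, the labels are too weak to matter and the many-body system decouples into $n$ solvable ones. Each repon races against the decoder rows that observe it. If the decoder wins, the initial noise is frozen in. If the repons win, they all fall to the origin, which erases the noise. In the second, much slower stage, they re-emerge along the structure of the relation.

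Section II sets up the model, and Section III proves the decoupling. Sections IV and V treat the two phases, and Section VI concludes. The appendices list the standard tools and prove two propositions used in Section V.

## II. Problem Formulation

A relation between $n$ elements and $p$ attributes is a matrix $Y\in\{\pm1\}^{p\times n}$.

**Model Architecture:** Element $i$ has an embedding $x_i\in\mathbb R^d$, and $X=[x_1,\dots,x_n]$. The decoder is $A\in\mathbb R^{p\times d}$, and the prediction is $AX$. This is the linear decoder of [1], without a bias.

**Datasets:** Each entry of $Y$ is observed independently with probability $\rho$. The *mask* $P_i$ is the diagonal projection onto the observed rows of column $i$. The operator $\mathcal P$ applies $P_i$ to column $i$ of a matrix.

**Training:** With $\mathcal L=\frac12\|\mathcal P(AX-Y)\|_F^2$, the parameters follow $\dot A=-\eta_A\nabla_A\mathcal L$ and $\dot X=-\eta_x\nabla_X\mathcal L$. The entries of $A_0$ and $X_0$ are independent centered Gaussians with variances $\sigma_a^2$ and $\sigma_x^2$. Put
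$$\theta=\frac{\eta_A\sigma_x^2}{\eta_x\sigma_a^2},\qquad \nu=d\,\sigma_a^2\sigma_x^2 .$$
Thus $\nu$ is the variance of an initial prediction.

**Scaling Regime:** Fix $\rho\in(0,1)$, positive constants $\theta,\beta,\gamma,c_Y$, and an integer $k\ge1$. Let $d\to\infty$, and assume:

- **(A1)** $p/d\to\beta$ and $d^\gamma\le n\le d^{1-\gamma}$.
- **(A2)** $Y$ is deterministic, has rank $k$, and has $k$-th singular value at least $c_Y\sqrt{pn}$.
- **(A3)** $\nu\ge nd^\gamma$.

Assumption (A2) covers equality modulo a fixed integer and complete bipartite relations. Assumption (A3) holds for any fixed $\sigma_a,\sigma_x$ after decreasing $\gamma$, and for all larger scales. We write
$$\alpha=\rho\beta,\qquad \rho_c=(1+\theta)/\beta,$$
and assume throughout that $\rho\ne\rho_c$.

**Rescaled Dynamics:** Divide $A$ by $\sigma_a\sqrt d$, divide $X$ by $\sigma_a\sqrt{d\eta_x/\eta_A}$, and divide $Y$ by their product $\sqrt{\nu d/\theta}$. After rescaling time,
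$$\dot A=-RX^{\top},\qquad \dot X=-A^{\top}R,\qquad R=\mathcal P(AX-Y). \tag{2}$$
The entries of $A_0$ and $X_0$ now have variances $1/d$ and $\theta/d$. Write $Y=\epsilon\,U\Sigma V^{\top}$ for the singular value decomposition, normalized by $\|\Sigma\|_F=1$. Then
$$\epsilon^2=\frac{pn\theta}{\nu d}=O(d^{-\gamma}).$$
By (A2), the diagonal of $\Sigma$ is bounded below, and the rows of $U$ and $V$ have norms $O(d^{-1/2})$ and $O(n^{-1/2})$. The columns $y_i$ of $U\Sigma V^{\top}$ have norm $n^{-1/2}$. All proofs use these units.

**Conventions:** The norm $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C$ depend only on the fixed parameters. A quantity is *negligible* if it is $O(d^{-c})$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-j})$ for every $j$. A bound $o(1)$ holds w.o.p. if every fixed positive bound does. We take unions of polynomially many exceptional events without comment.

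Solutions of (2) exist for all time, since their squared speed has integral at most $\mathcal L(0)$. Whenever $\|\nabla\mathcal L\|_F\ge a\|R\|_F$, the identity $\frac{d}{dt}\|R\|_F=-\|\nabla\mathcal L\|_F^2/\|R\|_F$ gives
$$\tfrac{d}{dt}\|R\|_F\le-a^2\|R\|_F,\qquad \tfrac{d}{dt}\|R\|_F\le-a\,\|(\dot A,\dot X)\|_F. \tag{3}$$
The second inequality bounds the length of the trajectory.

## III. Interacting Repon Theory: Decoupling into Solvable Systems

We first solve one repon in any dimension (Theorem 1). We then show that it describes every repon of the full system during the first stage (Theorem 2).

For a mask $P$ with $D$ ones, the *one-repon flow* is (2) with $n=1$ and $Y=0$:
$$\dot B=-r\xi^{\top},\qquad \dot\xi=-B^{\top}r,\qquad r=PB\xi. \tag{4}$$

**(Theorem 1)** The matrix $\Lambda=B^{\top}PB-\xi\xi^{\top}$ is conserved by (4). Let $\lambda$ be its least eigenvalue.

(i) $\|\xi\|$ is nonincreasing and $\|r(t)\|\le e^{-|\lambda|t}\|r(0)\|$. If $\lambda>0$, then $B^{\top}PB\succeq\lambda I$ and $\xi\to0$. If $\lambda<0$, then $\|\xi\|^2\downarrow|\lambda|$.

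(ii) For the Gaussian initialization above and $D\ge d$,
$$\Pr(\lambda>0)=\Pr\big(\chi^2_{D-d+1}>\theta\chi^2_d\big),$$
where the two chi-square variables are independent.

(iii) Suppose $D/d\to\alpha$. If $\rho>\rho_c$, then $\lambda\ge c$ w.o.p. If $\rho<\rho_c$, then $\lambda=-\mu+o(1)$ w.o.p., where $\mu=\theta(1-\rho/\rho_c)$.

*Proof*: Both terms of $\Lambda$ have derivative $-\xi r^{\top}B-B^{\top}r\xi^{\top}$. Also,
$$\tfrac12\tfrac d{dt}\|\xi\|^2=-\|r\|^2,\qquad \tfrac12\tfrac d{dt}\|r\|^2=-\|\xi\|^2\|r\|^2-\|B^{\top}r\|^2 .$$
If $\lambda>0$, then $B^{\top}PB\succeq\lambda I$. Hence $\|r\|^2\ge\lambda\|\xi\|^2$ and $\|B^{\top}r\|^2\ge\lambda\|r\|^2$, which gives the claims.

If $\lambda<0$, then $\Lambda\succeq-\xi\xi^{\top}$ forces $\|\xi\|^2\ge|\lambda|$. So $r$ decays at the stated rate and $(B,\xi)$ converges. In the limit $PB\xi=0$, so $\Lambda\xi=-\|\xi\|^2\xi$. Therefore $\|\xi\|^2=|\lambda|$ there, proving (i).

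Let $W=B(0)^{\top}PB(0)$ and $\xi_0=\xi(0)$. Then $\lambda>0$ if and only if $\xi_0^{\top}W^{-1}\xi_0<1$. This quadratic form has the law of $\theta\chi_d^2/\chi^2_{D-d+1}$, which proves (ii).

If $\alpha>1+\theta$, the form is at most $1-c$ w.o.p., so $\Lambda\succeq cW\succeq c'I$. Suppose instead that $\alpha<1+\theta$. For fixed $s>0$, we have $\lambda<-s$ if and only if $\xi_0^{\top}(W+s)^{-1}\xi_0>1$. By concentration and the Marchenko–Pastur law, this form is $\theta g(s)+o(1)$ w.o.p., where
$$sg+\frac{\alpha g}{1+g}=1 .$$
The function $g$ is strictly decreasing, and $\theta g(s)=1$ at $s=\theta\big(1-\frac{\alpha}{1+\theta}\big)=\mu$. ∎

The two-repon equation of [1] is (4) with $\eta_A$ doubled. Its solution there keeps the direction of $\xi$ fixed, which requires $\xi_0$ to be an eigenvector of $W$. Theorem 1 removes this restriction. For $D=d=1$, part (ii) gives $\frac2\pi\arctan\theta^{-1/2}$, the arctangent law of [1].

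Two lemmas control the interactions between repons. The first says that trajectories separate at a rate set by the operator norm of the residual.

**(Lemma 1)** Let $(A,X)$ solve (2) with $Y=0$, and let $(A',X')$ solve the same equation with an added forcing term $\zeta$. Put $R=\mathcal P(AX)$ and $R'=\mathcal P(A'X')$. The Frobenius distance $\omega$ between the two solutions satisfies
$$\dot\omega\le\tfrac12(\|R\|+\|R'\|)\,\omega+\|\zeta\|_F .$$

*Proof*: Put $\delta A=A-A'$, $\delta X=X-X'$ and $E=AX-A'X'$. Then
$$\delta A\,X+A\,\delta X=E+\delta A\,\delta X,\qquad \delta A\,X'+A'\delta X=E-\delta A\,\delta X .$$
So the difference of the two gradients, paired with $(\delta A,\delta X)$, equals $\|\mathcal PE\|_F^2+\langle R+R',\delta A\,\delta X\rangle$. This is at least $-\frac12(\|R\|+\|R'\|)\omega^2$. ∎

The second lemma turns sign symmetry into near-orthogonality. To *flip* a column means to change its sign.

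**(Lemma 2)** Let $\mathcal G\subset\mathbb R^{d\times n}$ be invariant under column flips. Let $F,F'$ be matrix-valued functions on $\mathcal G$, with $n$ blocks of $b$ columns each. Suppose that flipping column $l$ of the argument flips block $l$ and fixes the other blocks. Suppose also that $L$ bounds their operator norms and their Lipschitz constants in Frobenius norm.

Write $\operatorname{off}(\cdot)$ for a matrix with its diagonal blocks set to zero, and fix a unit vector $w$. With probability at least $1-Ce^{-n}$, either $X_0\notin\mathcal G$ or
$$\|\operatorname{off}(F^{\top}F')\|\le CL^2\sqrt{nb/d},\qquad \|F^{\top}w\|\le CL\sqrt{nb/d}.$$

*Proof*: For unit vectors $u,u'$, the function $f=u^{\top}\operatorname{off}(F^{\top}F')u'$ is $2L^2$-Lipschitz on $\mathcal G$. Its average over all $2^n$ flips is zero.

Extend $f$ to the whole space with the same Lipschitz constant, and subtract its average over flips. The result has Gaussian mean zero, is $4L^2$-Lipschitz, and agrees with $f$ on $\mathcal G$. It exceeds $s$ in absolute value with probability at most $2e^{-cds^2/L^4}$. Take a union over $u,u'$ in a $\frac14$-net of size $9^{nb}$. The second bound follows in the same way from $f=w^{\top}Fu$. ∎

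Set $T=\lceil\log^2d\rceil$. Let $(A^\circ,X^\circ,R^\circ)$ be the *label-free* solution of (2), which has $Y=0$ and starts from $(A_0,X_0)$. Let $(B_i,\xi_i,r_i)$ solve (4) with mask $P_i$, starting from $(A_0,x_i(0))$. Put $\Delta=A^\circ(T)-A_0$. A subscript $i$ on $R^\circ$ denotes its $i$-th column.

**(Theorem 2)** Assume (A1)–(A3). W.o.p., the following hold for all $i$ and all $t,t'\le T$.

(i) $\|A^\circ\|,\|X^\circ\|\le C$ and $\|R^\circ(t)\|\le Ce^{-ct}+O(d^{-c})$.

(ii) The off-diagonal parts of $X^\circ(t)^{\top}X^\circ(t')$ and $R^\circ(t)^{\top}R^\circ(t')$ have negligible operator norm.

(iii) The differences $x_i^\circ-\xi_i$, $\;A^\circ x_i^\circ-B_i\xi_i$, and $A_0-\int_0^tR_i^\circ x_i^{\circ\top}ds-B_i$ have negligible norm.

(iv) The solution with labels $Y$ is at negligible Frobenius distance from $(A^\circ,X^\circ)$.

Moreover:

(v) For any given unit vectors $w,w'$ that depend only on $A_0$ and the masks, $\|\Delta w\|$ and $\|\Delta^{\top}w'\|$ are negligible w.o.p.

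*Proof*: We drop the superscript $\circ$ and condition on $A_0$ and the masks. By Theorem 1, w.o.p. every one-repon system satisfies
$$\|B_i\|,\|\xi_i\|\le C_0,\qquad \|r_i(t)\|\le C_0e^{-c_0t}.$$
Also $\|A_0\|,\|X_0\|,\|R(0)\|\le C_0$ w.o.p. For the last bound, use a net and the fact that $R(0)$ has independent Gaussian columns with covariance at most $(C/d)I$.

Let $K$ be a large constant. Let $\mathcal G_t$ be the set of $X_0$ for which
$$\|A\|,\|X\|,\|R\|\le K\ \text{ on }[0,t],\qquad \int_0^t\|R\|\,ds\le K .$$
Flipping $x_l(0)$ flips $x_l$ and $R_l$ and changes nothing else, so $\mathcal G_t$ is flip-invariant. By Lemma 1, $X(s)$ and $R(s)$ for $s\le t$ are Lipschitz functions of $X_0\in\mathcal G_t$, with a constant depending only on $K$.

Apply Lemma 2, with $b=1$, at all times in the grid $d^{-1}\mathbb Z\cap[0,T]$. While their operator norms are bounded, $A$, $X$ and $R$ have Frobenius speed $O(\sqrt n)$, so they change negligibly between grid points. Hence, w.o.p., for every grid time $t$, membership $X_0\in\mathcal G_t$ implies (ii) on $[0,t]$.

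Suppose $X_0\in\mathcal G_t$, and put $A_i(s)=A_0-\int_0^sR_ix_i^{\top}$. For $s\le t$,
$$(A-A_i)(s)\,x_i(s)=-\int_0^sR(s')\operatorname{off}\big(X(s')^{\top}X(s)\big)e_i\,ds',$$
$$(A-A_i)(s)^{\top}R_i(s)=-\int_0^sX(s')\operatorname{off}\big(R(s')^{\top}R(s)\big)e_i\,ds'.$$
Both vectors are negligible. So $(A_i,x_i)$ solves (4) with negligible forcing. Lemma 1, with $n=1$, gives (iii) on $[0,t]$, and shows that $R_i-r_i$ is negligible.

A Gram matrix has norm at most its largest diagonal entry plus the norm of its off-diagonal part. Therefore
$$\|R(s)\|\le C_0e^{-c_0s}+O(d^{-c}),\qquad \|X(s)\|\le C_0+o(1).$$
Integrating (2) gives $\|A(s)\|\le C_0+C_0^2/c_0+o(1)$.

The leading constants here do not depend on $K$. Choose $K$ to exceed twice each of them and twice $C_0/c_0$. Then $X_0\in\mathcal G_{t+1/d}$ by continuity. Induction gives $X_0\in\mathcal G_T$ and (i)–(iii).

The labels act on the label-free equation as a forcing of norm $O(\epsilon)$, as long as the operator norms stay bounded. Lemma 1 and a continuity argument bound the distance in (iv) by $C\epsilon T$. Finally,
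$$\Delta w=-\int_0^TR\,(X^{\top}w)\,ds,\qquad \Delta^{\top}w'=-\int_0^TX\,(R^{\top}w')\,ds,$$
so (v) follows from the second bound of Lemma 2. ∎

## IV. Memorization Below the Critical Training Fraction

Below the boundary, the repons stay nearly orthogonal and keep a fixed share of their initial length. The decoder can then fit each training column separately.

**(Theorem 3)** Assume (A1)–(A3) and $\rho<\rho_c$. With probability tending to one, gradient flow converges to a point with zero training loss, at which:

- the mean squared error on the unobserved entries is $(1-\rho/\rho_c+o(1))\,\nu$, in the original units;
- the predicted sign is correct on a fraction $\frac12+o(1)$ of the unobserved entries;
- every squared distance $\|x_i-x_l\|^2$, $i\neq l$, is $1-\rho/\rho_c+o(1)$ times its initial value.

*Proof*: By Theorems 1 and 2, $X^{\circ\top}X^\circ\succeq(\mu-o(1))I$ on $[0,T]$. At time $T$ this matrix is $\mu I+o(1)$. We always have
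$$\|\nabla\mathcal L\|_F\ge\|RX^{\top}\|_F\ge\sigma_{\min}(X)\|R\|_F .$$
So (3) gives $\|R^\circ(T)\|_F\le C\sqrt n\,e^{-cT}$.

By Theorem 2(iv), the solution with labels has negligible $\|R\|_F$ and has $\sigma_{\min}(X)\ge c$ at time $T$. By (3), it travels a negligible distance for as long as $\sigma_{\min}(X)\ge c/2$. That bound therefore holds forever, and the solution converges to zero training loss. The limit satisfies $X^{\top}X=\mu I+o(1)$, while initially $X^{\top}X=\theta I+o(1)$. This proves the last claim.

The limiting prediction for column $i$ is at negligible distance from $B_i(T)\xi_i(T)$. Flow (4) leaves the unobserved rows unchanged, so the unobserved part of this vector is $(I-P_i)A_0\xi_i(T)$.

Now $\xi_i$ depends only on $P_i$, $P_iA_0$ and $x_i(0)$. Given these, the unobserved entries are independent centered Gaussians with variance $\|\xi_i(T)\|^2/d=(\mu+o(1))/d$. The label column has negligible norm. The mean squared error is therefore $(\mu+o(1))/d$. Multiplying by $\nu d/\theta$ gives the first claim.

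The signs of these Gaussians are fair coins. A perturbation of negligible Euclidean norm changes only $o(d)$ of them, which gives the second claim. ∎

## V. Generalization Above the Critical Training Fraction

Since $d\ge n$, zero training loss does not by itself constrain the unobserved entries. We will show that the decoder retains a property under which it does. This is a version of the injectivity conditions used in matrix completion [12, 13].

**Rigid Decoders:** Call a matrix $M$, with $p$ rows and bounded norm, *$c$-rigid* if
$$\|\mathcal P(HV^{\top}+MZ)\|_F^2\ge c^2\big(\|H\|_F^2+\|Z\|_F^2\big)\quad\text{for all }H,Z\text{ with }ZV=0. \tag{5}$$
We say *rigid* when $c$ is some positive constant.

Any matrix $E=HV^{\top}+MZ$ can be rewritten with $ZV=0$, and then $\|E\|_F^2=\|H\|_F^2+\|MZ\|_F^2$. Up to constants, rigidity is therefore equivalent to
$$\sigma_{\min}(M)\ge c\quad\text{and}\quad\|\mathcal PE\|_F\ge c\|E\|_F\ \text{ for all such }E. \tag{6}$$
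This has four immediate consequences.

- A perturbation of operator norm $s$ lowers the constant in (5) by at most $s$.
- If $M$ is rigid and $\Gamma$ has full column rank, with singular values in $[c,C]$, then $M\Gamma$ is rigid.
- A rigid $M$ has $\sigma_{\min}(P_iM)\ge c$ for every $i$.
- If $A$ is rigid, then $\|AX-Y\|_F\le C\|R\|_F$ for every $X$.

The first stage preserves rigidity, although it moves the decoder by an amount of order one in each of $n$ directions.

**(Proposition 1)** If $\rho>\rho_c$, then $[A_0,U]$ and $[A_0+\Delta,U]$ are rigid w.o.p.

The proof is in Appendix B.

**Slow Dynamics:** In the second stage the repons stay near their least-squares positions, as in variable projection [14]. For rigid $A$, define
$$x_i^*=(P_iA)^+P_iy_i,\qquad r_i^*=P_i(y_i-Ax_i^*),\qquad \mathcal F(A)=R^*X^{*\top},$$
where $X^*$ and $R^*$ have columns $x_i^*$ and $r_i^*$. Since $\sum_i\|y_i\|^2=1$, the maps $X^*$, $R^*$ and $\mathcal F$ are bounded and Lipschitz, from operator norm to Frobenius norm. This holds on any set where $\|A\|\le C$ and every $\sigma_{\min}(P_iA)\ge c$.

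**(Proposition 2)** Let $\rho>\rho_c$. There are constants $c_1,C_1$ with the following property. For every $\delta>0$ there is a constant $\tau_1$ such that, with probability tending to one, some differentiable path $\hat A(\tau)$, $0\le\tau\le\tau_1$, satisfies:

- $\hat A(0)=A_0+\Delta$;
- $\hat A(\tau)$ is $c_1$-rigid and $\|\hat A(\tau)\|\le C_1$ for all $\tau$;
- $\sup_\tau\|\hat A'(\tau)-\mathcal F(\hat A(\tau))\|=o(1)$;
- $\|R^*(\hat A(\tau_1))\|_F\le\delta$.

The proof is in Appendix C.

**(Theorem 4)** Assume (A1)–(A3) and $\rho>\rho_c$. With probability tending to one, gradient flow converges, and
$$A(t)X(t)\to Y\qquad\text{as }t\to\infty,$$
exponentially fast. Elements with the same column of $Y$ converge to the same embedding.

*Proof*: We follow the trajectory through three time intervals.

*Step 1: the repons fall to the origin.* By Proposition 1, $A^\circ(T)$ is rigid. By Theorem 2(i), $A^\circ$ moves negligibly in operator norm on $[T/2,T]$. On this interval,
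$$\tfrac d{dt}\|x_i^\circ\|^2=-2\|P_iA^\circ x_i^\circ\|^2\le-c\|x_i^\circ\|^2 ,$$
so $\|X^\circ(T)\|_F$ is negligible. From now on $(A,X)$ is the solution with labels. By Theorem 2(iv), both $\|X(T)\|_F$ and $\|A(T)-\hat A(0)\|$ are negligible.

*Step 2: the decoder follows the slow path.* Let $\delta$ be a small constant, to be chosen in Step 3, and take $\tau_1$ from Proposition 2. Put
$$\tau=\epsilon^2(t-T),\qquad e=X-\epsilon X^*(A).$$
We work on $0\le\tau\le\tau_1$, for as long as $\|A-\hat A(\tau)\|\le c_1/2$ and $\|e\|_F\le1$.

We have $R=\mathcal P(Ae)-\epsilon R^*$ and $A^{\top}R^*=0$. Hence $\dot x_i=-A^{\top}P_iA\,e_i$, where $e_i$ here denotes column $i$ of $e$. Also $\|\dot A\|\le C(\|e\|_F+\epsilon)^2$. Therefore
$$\tfrac d{dt}\|e\|_F\le-c\|e\|_F+C\epsilon(\|e\|_F+\epsilon)^2 .$$
Since $\epsilon\to0$, this gives
$$\|e(t)\|_F\le\|e(T)\|_F\exp(-c(t-T)/2)+C\epsilon^3. \tag{7}$$
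Moreover,
$$\dot A=\epsilon^2\mathcal F(A)+O\big(\|e\|_F^2+\epsilon\|e\|_F\big).$$
By (7), the error term has negligible integral over a time interval of length $\tau_1/\epsilon^2$. Gronwall's inequality in the variable $\tau$ gives $\|A-\hat A(\tau)\|=o(1)$. The two working assumptions thus hold up to $t_1=T+\tau_1/\epsilon^2$.

At time $t_1$, (7) gives $\|e\|_F=O(\epsilon^3)$. So $A(t_1)$ is $(c_1/2)$-rigid and $\|R(t_1)\|_F\le2\delta\epsilon$.

*Step 3: exact convergence.* Suppose $A$ is within $c_1/4$ of $A(t_1)$. Write
$$AX-Y=HV^{\top}+AX',\qquad H=(AX-Y)V,\quad X'=X(I-VV^{\top}).$$
Rigidity gives $\|H\|_F+\|X'\|_F\le C\|R\|_F\le C\delta\epsilon$. Since $AXV=\epsilon U\Sigma+H$, we have $\sigma_{\min}(XV)\ge c\epsilon$ when $\delta$ is small.

Consider the direction $(\delta A,\delta X)=(H(XV)^+,X')$. Its norm is at most $C\|R\|_F/\epsilon$, and
$$\delta A\,X+A\,\delta X=(AX-Y)+H(XV)^+X'.$$
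The derivative of $\mathcal L$ in this direction is at least $\|R\|_F^2-C\|R\|_F^3/\epsilon\ge\frac12\|R\|_F^2$. Hence $\|\nabla\mathcal L\|_F\ge c\epsilon\|R\|_F$.

By (3), the trajectory after $t_1$ has length at most $C\delta$. The constants in this step do not depend on $\tau_1$, so we may choose $\delta$ to make this length less than $c_1/4$. The argument then applies for all $t\ge t_1$. The trajectory converges, and
$$\|AX-Y\|_F\le C\|R\|_F\le C\epsilon\exp\big(-c\epsilon^2(t-t_1)\big).$$
Finally, $\sigma_{\min}(A)\ge c$, so $y_i=y_l$ implies $x_i-x_l\to0$. ∎

**Discussions:** At a fixed training fraction with $\rho\beta>1$, Theorems 3 and 4 place the boundary at
$$\frac{\eta_A}{\eta_x}=\frac{\sigma_a^2}{\sigma_x^2}\,(\rho\beta-1).$$
On logarithmic learning-rate axes this is a line of slope one, and it is the same for every relation allowed by (A2). In this model, therefore, both predictions of [1] are correct, and so is its identification of collision with generalization. The intercept depends on the training fraction. When $\rho\beta\le1$, no fixed ratio generalizes.

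The critical sample size (1) is not set by the description length of the relation. A relation with a fixed number of row and column classes takes $O(p+n)$ bits to describe, whereas $m_c$ is of order $nd$. Almost all of $m_c$ is what [1] calls the inductive gap. It consists of $nd$ examples for the embedding coordinates and $nd\,\theta$ more for the mobility of the decoder.

The exact conserved matrix $A^{\top}A-XX^{\top}$ cannot locate the boundary, because it does not depend on the training set. The boundary comes from the $n$ local laws of Theorem 1.

Theorem 4 holds for arbitrarily large initialization. This is consistent with lazy-training results [9, 10], which keep the initial output small as the scale grows. Here the initial output is large, and removing it moves the embeddings by as much as their own size.

## VI. Conclusion

For a wide linear decoder trained from large Gaussian initialization on a well-conditioned relation of bounded rank, we have determined the outcome of gradient flow on both sides of a sharp boundary. The boundary, and the test error below it, are given in closed form by the training fraction and one ratio of learning rates and initialization widths.

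The proof does not cover the critical point itself, the case where $n$ is comparable to $d$ or larger, or initializations whose outputs have bounded variance. It also leaves open relations of unbounded rank, such as greater-than, and the nonlinear decoders and cross-entropy loss used in the experiments of [1].

## Appendix A: Standard Tools

1. **Gaussian concentration** [18]. If $g$ has independent $N(0,s^2)$ coordinates and $f$ is $L$-Lipschitz, then $\Pr(|f(g)-\mathbb Ef(g)|>t)\le2e^{-t^2/(2s^2L^2)}$. A real Lipschitz function on a subset extends to the whole space with the same constant.

2. **Gaussian matrices** [19, 20]. Let $G$ be $D\times d$ with independent $N(0,1/d)$ entries, and let $W=G^{\top}G$.
   - With probability at least $1-2e^{-dt^2/2}$, its singular values lie within $1+t$ of $\sqrt{D/d}$.
   - For $D\ge d$ and a fixed unit vector $u$, $d/(u^{\top}W^{-1}u)\sim\chi^2_{D-d+1}$.
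   - For $D>d$, each diagonal entry of the projection onto the range of $G$ is $\mathrm{Beta}(d/2,(D-d)/2)$.
   - If $D/d\to\alpha$ and $s>0$, then $d^{-1}\mathbb E\operatorname{tr}(W+s)^{-1}$ tends to the positive solution $g$ of $sg+\alpha g/(1+g)=1$.

3. **Matrix Chernoff bound** [21]. Consider a sum of independent positive semidefinite $q\times q$ matrices, each of norm at most $L$, whose mean is at least $mI$. The sum is at least $(m/2)I$ with probability at least $1-qe^{-m/(8L)}$.

4. **Efron–Stein inequality** [18]. For a function $f$ of independent bits, $\operatorname{Var}f\le\frac12\sum_j\mathbb E(f-f^{(j)})^2$, where $f^{(j)}$ is its value with bit $j$ reversed.

5. **Square roots** [22]. For positive semidefinite $G,G'$, we have $\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|^{1/2}$.

## Appendix B: Rigidity After the First Stage

We prove Proposition 1. We first treat the decoder change caused by one repon, and then combine the $n$ changes. Let $B$ be either $A_0=B_l(0)$ or $B_l(T)$, and put $M=[B,U]$. By Theorem 1, w.o.p. $\|M\|\le C$ and $B^{\top}P_lB\succeq cI$.

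**Step 1: one mask.** Let $P'$ be either $P_l$ or an independent mask of fixed rate $\rho'\in(1/\beta,1)$. We claim that
$$\sigma_{\min}(P'M)\ge c\quad\text{w.o.p.} \tag{B1}$$
We use the small-ball and net argument for tall matrices [17].

Condition on the masks, and let $\mathcal N,\mathcal N'$ be the supports of $P_l,P'$. W.o.p., $|\mathcal N'|\ge(1+c)d$ and $|\mathcal N\cap\mathcal N'|\ge2$. By matrix Chernoff, also $\sigma_{\min}(P'U)\ge c$.

Flow (4) commutes with rotations of $\mathbb R^{\mathcal N}$ and does not change the other rows. Condition also on $B^{\top}P_lB$. For fixed $z$, the vector $P_lBz$ is then uniform on a sphere in $\mathbb R^{\mathcal N}$ of radius at least $c\|z\|$. The other coordinates of $Bz$ are independent $N(0,\|z\|^2/d)$ variables.

Fix a unit vector $(z,u)\in\mathbb R^{d+k}$. If $\|z\|$ is below a small constant, then $\|P'(Bz+Uu)\|\ge c$ directly.

Otherwise, discard two coordinates of $\mathcal N\cap\mathcal N'$, leaving $m=|\mathcal N'|-2$. Any $D_1\le D-2$ coordinates of a uniform point on a sphere of radius $a$ in $\mathbb R^D$ have joint density at most $(D/2\pi a^2)^{D_1/2}$. So the $m$ remaining coordinates of $Bz$ have joint density at most $(Cd)^{m/2}$. Consequently,
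$$\Pr\big(\|P'(Bz+Uu)\|\le\eta\big)\le(C\eta)^m .$$
A net of mesh $\eta/C$ has at most $(C/\eta)^{d+k}$ points, and $m\ge(1+c)(d+k)$. A sufficiently small constant $\eta$ gives (B1).

**Step 2: one repon.** Partition $[n]$ into groups $I$ of size $O(\log^2d)$ such that the rows of $V$ in each group satisfy
$$V_I^{\top}V_I\succeq\frac{c\log^2d}{n}\,I_k .$$
A random assignment to $\lceil n/\log^2d\rceil$ groups has this property by matrix Chernoff. Fix one such partition.

Let $\bar V_I$ be an orthonormal basis for the range of $V_I$. Its rows $\bar v_i$ satisfy $\|\bar v_i\|^2\le C/\log^2d$. Define *rigidity on $I$* by (5), using only the columns in $I$ and replacing $V$ by $\bar V_I$. By (6), rigidity on every group implies rigidity. We show that $M$ is rigid on each $I$ w.o.p.

Let $\Pi$ be the projection onto the range of $M$. For a mask $P$, let $K_P$ be the projection onto the orthogonal complement of $\operatorname{range}(PM)$ in $\operatorname{range}(P)$. Then
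$$K_PM=0,\qquad \|K_Ph\|=\min_z\|P(h+Mz)\| .$$

Write an independent rate-$\rho$ mask $P$ as the union of independent masks $P'$ and $P''$, with rates $\rho'\in(1/\beta,\rho)$ and $\rho''>0$. By Step 1 and Markov's inequality, w.o.p. $M$ is such that (B1) has conditional probability at least $\frac12$.

On the event (B1), choose $z'$ to minimize $\|P'(h+Mz')\|$, and put $g=h+Mz'$. For every $z$, Pythagoras' theorem gives
$$\|P(h+Mz)\|\ge\|P'M(z-z')\|\ge c\|z-z'\| .$$
Hence
$$\|P''g\|\le\|P(h+Mz)\|+C\|z-z'\|\le C\|P(h+Mz)\| .$$
Averaging over $P''$ gives $\mathbb E\|P''g\|^2=\rho''\|g\|^2\ge\rho''\|(I-\Pi)h\|^2$. Thus $\mathbb EK_P\succeq c(I-\Pi)$.

The masks $P_i$ with $i\ne l$ are independent of $M$. Matrix Chernoff on $\operatorname{range}(M)^\perp\otimes\mathbb R^k$ gives, w.o.p.,
$$\sum_{i\in I\setminus\{l\}}K_{P_i}\otimes\bar v_i\bar v_i^{\top}\succeq c\,(I-\Pi)\otimes I_k .$$
For $E=H\bar V_I^{\top}+MZ$, this implies $\|(I-\Pi)E\|_F\le C\|\mathcal PE\|_F$. By (B1) for each $P_i$ with $i\in I$,
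$$\|\Pi E\|_F\le C\|\mathcal P\Pi E\|_F\le C\|\mathcal PE\|_F .$$
So $M$ is rigid on $I$. In particular, $[A_0,U]$ is rigid.

**Step 3: all repons.** Fix a group $I$ and drop the superscript $\circ$. Each $x_l$ and each $R_l$ has bounded speed. With Theorem 2(ii), this gives
$$\|X(t)-X(t')\|+\|R(t)-R(t')\|\le C|t-t'|+O(d^{-c}).$$
Take a grid $t_a$ of mesh $h=T^{-2}$ in $[0,T)$, and set
$$\Delta_l=-h\sum_aR_l(t_a)\,x_l(t_a)^{\top}.$$
Then $\|\sum_l\Delta_l-\Delta\|=o(1)$. By Theorem 2(iii), also $\|A_0+\Delta_l-B_l(T)\|=o(1)$, uniformly in $l$.

Let $J(M)$ be the linear map $(H,Z)\mapsto\mathcal P(H\bar V_I^{\top}+MZ)$ on the space $\{Z\bar V_I=0\}$. Put $J_0=J([A_0,U])$. We can write
$$J([A_0+\Delta_l,U])=J_0+\Phi_l\Psi_l^{\top},$$
where the columns of $\Phi_l$ and $\Psi_l$ are indexed by pairs $(i,a)$ with $i\in I$:

- the column of $\Phi_l$ is $-\sqrt h\,P_iR_l(t_a)e_i^{\top}$;
- the column of $\Psi_l$ is the orthogonal projection of $\big(0,\sqrt h\,[x_l(t_a);0]\,e_i^{\top}\big)$ onto the domain of $J_0$.

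Here $e_i$ is a coordinate vector. By Step 2, $J_0$ and every $J_0+\Phi_l\Psi_l^{\top}$ have least singular value at least $c$.

Let $J_0=QS_0$ be the polar decomposition, so that $Q$ is an isometry and $cI\preceq S_0\preceq CI$. Put
$$\Psi_l'=S_0^{-1}\Psi_l,\qquad F_l=[\Psi_l',\,Q^{\top}\Phi_l],\qquad \Xi_l=\begin{pmatrix}\Phi_l^{\top}\Phi_l&I\\ I&0\end{pmatrix}.$$
Then
$$I+F_l\Xi_lF_l^{\top}=(Q+\Phi_l\Psi_l'^{\top})^{\top}(Q+\Phi_l\Psi_l'^{\top})\succeq c_2I \tag{B2}$$
for a constant $c_2\in(0,1)$.

Concatenate the blocks into $\Phi$, $\Psi'$ and $F$, and let $\Xi$ be the block diagonal matrix of the $\Xi_l$. The operators $Q$ and $S_0$ do not depend on $X_0$. So $\Phi$ and $F$ satisfy the hypotheses of Lemma 2 on $\mathcal G_T$, with $b$ and $L$ bounded by powers of $\log d$. Hence $\operatorname{off}(\Phi^{\top}\Phi)$ and $\operatorname{off}(F^{\top}F)$ are negligible w.o.p. The first of these bounds gives
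$$(Q+\Phi\Psi'^{\top})^{\top}(Q+\Phi\Psi'^{\top})=I+F\Xi F^{\top}+O(d^{-c}).$$

The nonzero eigenvalues of $F\Xi F^{\top}$ are those of $G^{1/2}\Xi G^{1/2}$, where $G=F^{\top}F$. By the square-root inequality, replacing $G$ with its block diagonal part changes this matrix negligibly. After the replacement, its nonzero eigenvalues are those of the separate matrices $F_l\Xi_lF_l^{\top}$. By (B2), these are at least $c_2-1$.

Thus $J_0+\sum_l\Phi_l\Psi_l^{\top}=(Q+\Phi\Psi'^{\top})S_0$ has least singular value at least $c$. So $[A_0+\Delta,U]$ is rigid on every group, and hence rigid. ∎

## Appendix C: Derivation of the Slow Dynamics

We prove Proposition 2. Note that $\beta>\alpha>1$, and put
$$\kappa=\frac{\alpha-1}{\beta-1}.$$
Let $\bar A(\tau)$ solve the following weighted form of Oja's flow [15]:
$$\bar A'=\kappa\,(I-\Pi)\,U\Sigma^2U^{\top}\bar A\,(\bar A^{\top}\bar A)^{-1},\qquad \bar A(0)=A_0. \tag{C1}$$
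Here $\Pi$ is the projection onto the range of $\bar A$. This path depends on neither $X_0$ nor the masks. We will take $\hat A=\bar A+\Delta$.

**Step 1: the flow (C1) learns the relation.** The matrix $W=\bar A^{\top}\bar A$ is conserved, and $cI\preceq W\preceq CI$ w.o.p. The component of $\bar A$ orthogonal to $\operatorname{range}[A_0,U]$ satisfies a homogeneous linear equation and starts at zero, so it remains zero. Therefore
$$\bar A(\tau)=[A_0,U]\,\Gamma(\tau). \tag{C2}$$
The singular values of $\Gamma$ lie in $[c,C]$ for all $\tau$. The derivative $\Gamma'$ is bounded and has rank at most $k$.

Put $N=\bar A^{\top}U$ and $S=U^{\top}\Pi U=N^{\top}W^{-1}N$. Then $N'=\kappa W^{-1}N\Sigma^2(I-S)$, so
$$S'=\kappa\big[\Theta\Sigma^2(I-S)+(I-S)\Sigma^2\Theta\big],\qquad \Theta=N^{\top}W^{-2}N\succeq cS .$$

Let $u_a$ be a column of $U$. The reflection $A_0\mapsto(I-2u_au_a^{\top})A_0$ preserves both the law of $A_0$ and $W$. It changes the sign of $S_{aa'}(\tau)$ for $a'\ne a$. On the set $\{cI\preceq W\preceq CI\}$, these entries are $Ce^{C\tau}$-Lipschitz in $A_0$. The extension argument of Lemma 2 shows that they are negligible w.o.p., on any fixed interval of $\tau$. Hence
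$$S_{aa}'\ge c\,S_{aa}(1-S_{aa})-O(d^{-c}),\qquad S_{aa}(0)=1/\beta+o(1).$$
For a sufficiently large constant $\tau_1$, we obtain w.o.p.
$$\|(I-\Pi(\tau_1))U\|_F^2=\sum_a\big(1-S_{aa}(\tau_1)\big)\le\delta^2/4. \tag{C3}$$
In particular, $\|R^*(\bar A(\tau_1))\|_F\le\delta/2$.

**Step 2: averaging over masks.** We claim that
$$\sup_{\tau\le\tau_1}\|\mathcal F(\bar A)-\bar A'\|\to0\quad\text{in probability.} \tag{C4}$$
The calculation is related to those for ensembles of subsampled least-squares estimators [16]. Both terms in (C4) are Lipschitz in $\tau$, so it suffices to treat a fixed $\tau$.

Fix $i$, and write $A=\bar A(\tau)$, $P=P_i$ and $y=\sqrt n\,y_i$. Put
$$x=(PA)^+Py,\qquad v=y-Ax,\qquad r=Pv .$$
Let $m_j$ be the diagonal entries of $P$. Let $\ell_j$ be the diagonal entries of the projection onto $\operatorname{range}(PA)$. The following three facts hold w.o.p.

(a) $\sigma_{\min}(PA)\ge c$, by (B1) and (C2). The same holds after reversing any one mask entry, since a reversal changes probabilities by a bounded factor. Hence $\|x\|,\|v\|\le C$ and $1-\ell_j\ge c$.

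(b) $\|v\|_\infty\le d^{-1/3}$. To see this, condition on $P$. Orthogonal maps that commute with $P$ and fix the columns of $U$ preserve the law of $A_0$, and they act equivariantly on $v$. So $v$ is the sum of three bounded vectors. One lies in the span of the columns of $PU$ and $(I-P)U$, and has entries $O(d^{-1/2})$. The other two have uniformly random directions in subspaces of dimension at least $cd$.

(c) $\sum_jm_j(\ell_j-1/\alpha)^2v_j^2=o(1)$. Indeed, the corresponding entries $\ell_j^0$ for $PA_0$ equal $1/\alpha+o(1)$ on all observed rows, by their Beta law. The ranges of $PA$ and $PA_0$ both have codimension $k$ in the range of $P[A_0,U]$. So $\sum_j|\ell_j-\ell_j^0|\le2k$, and (b) gives the claim.

Now condition on $A_0$, and let $\mathbb E$ denote expectation over $P$. Set $x=0$ whenever the bound on $\sigma_{\min}(PA)$ fails, so that all variables are bounded. By Markov's inequality, w.o.p. over $A_0$, the exceptional events contribute $o(1)$ to every estimate below.

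Let $\tilde v_j$ be the value of $v_j$ when $m_j$ is set to zero. It is independent of $m_j$. The leave-one-out identity for least squares gives
$$(m_j-\kappa)v_j=\big[(1-\kappa)(1-\ell_j)m_j-\kappa(1-m_j)\big]\tilde v_j .$$
If $\ell_j$ is replaced by $1/\alpha$, the bracket has mean
$$(1-\kappa)(1-1/\alpha)\rho-\kappa(1-\rho)=0 .$$
Jensen's inequality, (a) and (c) therefore give $\|\mathbb Er-\kappa\,\mathbb Ev\|=o(1)$. Since $\Pi r=0$ and $(I-\Pi)v=(I-\Pi)y$, it follows that
$$\mathbb Er=\kappa(I-\Pi)y+o(1),\qquad \mathbb Ex=A^+y+o(1).$$

Let $G=A^{\top}PA$, and let $a_j^{\top}$ be row $j$ of $A$. Reversing $m_j$ changes $x$ by
$$\pm\,\frac{G^{-1}a_jv_j}{1\pm a_j^{\top}G^{-1}a_j}.$$
The denominator is at least $c$. For every unit vector $w$, the Efron–Stein inequality and (b) give
$$\operatorname{Var}(w^{\top}x)\le C\,\mathbb E\big[\|v\|_\infty^2\|AG^{-1}w\|^2\big]+o(1)=o(1),$$
uniformly in $w$. By Cauchy–Schwarz,
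$$\mathbb E[rx^{\top}]=\kappa(I-\Pi)\,yy^{\top}(A^+)^{\top}+o(1)$$
in operator norm.

Given $A_0$, the matrix $\mathcal F(A)$ is the average of $n$ independent bounded terms $rx^{\top}$. Its variance in Frobenius norm is $O(1/n)$. Since $\sum_iy_iy_i^{\top}=U\Sigma^2U^{\top}$, its mean is $\bar A'+o(1)$. This proves (C4).

**Step 3: restoring the first stage.** Put $\hat A=\bar A+\Delta$, and let $\Gamma_1$ consist of the first $d$ rows of $\Gamma$. Then
$$[A_0+\Delta,U]\,\Gamma=\hat A+\Delta(\Gamma_1-I),\qquad \Gamma_1(0)=I .$$
The matrix $\Gamma_1'$ is bounded, has rank at most $k$, and does not depend on $X_0$. Apply Theorem 2(v) on a grid of $\tau$ with mesh $1/d$, and integrate. This shows that $\Delta(\Gamma_1-I)$ is negligible on $[0,\tau_1]$. By Proposition 1, $\hat A$ is therefore rigid and bounded, with constants that do not depend on $\tau_1$.

Now write $x=x_i^*(\bar A)$ and $r=r_i^*(\bar A)$. These vectors also do not depend on $X_0$. So $\Delta x$ and $\Delta^{\top}r$ have norm $O(d^{-c})\|y_i\|$, for all $i$ and all $\tau\le\tau_1$. Since $\bar A^{\top}r=0$,
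$$x_i^*(\hat A)-x=(\hat A^{\top}P_i\hat A)^{-1}\big(\Delta^{\top}r-\hat A^{\top}P_i\Delta x\big).$$
Thus $X^*$, $R^*$ and $\mathcal F$ change negligibly when $\bar A$ is replaced by $\hat A$. Since $\hat A'=\bar A'$, the remaining claims of Proposition 2 follow from (C3) and (C4). ∎
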